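# Constructing the positive kernel associated with an indefinite kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of regularization networks with an indefinite kernel $K$ is expressed through a positive semi-definite kernel $K_0$ that depends on the unknown input distribution. We ask how accurately $K_0$ can be constructed from $m$ unlabeled points, and show that flipping the spectrum of the kernel matrix is an optimal construction. If $K$ factors boundedly through a Hilbert space, the mean square error is $O(1/m)$ uniformly over all distributions, and its exact asymptotic constant is the local minimax constant. No symmetry, eigengap or tuning is needed. For fractional power polynomial kernels of degree $0<p<1$ on the sphere $S^d$, $d\ge3$, the minimax rate is only $m^{-(2p+1)/d}$, and flipping attains it. When the singular expansions are bounded, ridge regression with the flipped matrix differs from ridge regression with $K_0$ by a term of smaller order than the learning rate.

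**Keywords:** Indefinite kernel; Spectrum flip; Singular value decomposition; Minimax rate; Reproducing kernel Hilbert space; Learning rates

## 1. Introduction

Many similarity functions used in learning are not positive semi-definite, and some are not symmetric. There are two established ways to use them. One is to fit a kernel network with a penalty on its coefficients. The other is to repair the kernel matrix and pass it to an ordinary kernel machine. A common repair is the *spectrum flip*, which replaces the eigenvalues by their absolute values. It goes back to Graepel et al. [4], was extended to test points by Chen et al. [2], and underlies learning algorithms in Kreĭn spaces [12,15].

The theory of the first approach rests on a construction of Wu [19]. Let $X$ be a compact metric space, $K:X\times X\to\mathbb R$ a continuous kernel, and $\mu$ the distribution of the inputs. The integral operator $L_K$ on $L^2_\mu$ has a singular value decomposition $\sum_\ell\sigma_\ell\,\phi_\ell\otimes\psi_\ell$, where we keep only the terms with $\sigma_\ell>0$ and take $\phi_\ell,\psi_\ell$ continuous. The associated positive kernel is

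$$K_0(x,t)=K_0^\mu(x,t)=\sum_\ell\sigma_\ell\phi_\ell(x)\phi_\ell(t),$$

with convergence in $L^2(\mu\otimes\mu)$. Wu's learning rates are stated in terms of $K_0$, as are the optimal rates obtained later in [5,13].

In these works $K_0$ is only a tool of analysis. Unlike a Mercer kernel, it changes with $\mu$, so the learner does not know it. Wu remarks in [19, Section 6] that his analysis favors learning with $K_0$, but cautions that such a kernel may exist without being constructible. This suggests our question: *given $K$ and an independent sample $\mathbf x=(x_1,\dots,x_m)$ from $\mu$, how accurately can $K_0^\mu$ be constructed?*

The answer links the two approaches. Let $K_{\mathbf x}=[K(x_i,x_j)]_{i,j=1}^m$. Choose, measurably in $\mathbf x$, an orthogonal matrix $U$ such that

$$K_{\mathbf x}U=G:=(K_{\mathbf x}K_{\mathbf x}^\top)^{1/2},\qquad\text{and put}\qquad \hat k_j=\sum_{i=1}^mU_{ij}K(\cdot,x_i).$$

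For symmetric $K$, the matrix $G$ is the flipped matrix and $\hat k_j$ is the usual extension of its $j$th column to test points. A kernel machine needs only the sections $K_0(\cdot,x_j)$, so we measure the error by

$$\mathcal D_m=\frac1m\sum_{j=1}^m\|\hat k_j-K_0(\cdot,x_j)\|_\mu^2.$$

Here $\|\cdot\|_\mu$ is the norm of $L^2_\mu$ or, for kernels, of $L^2(\mu\otimes\mu)$.

We prove that $\mathbb E\mathcal D_m\to0$ uniformly in $\mu$ for every continuous kernel. If $K$ factors boundedly through a Hilbert space, as all kernels admitted in [19] do, then $m\,\mathbb E\mathcal D_m$ is bounded independently of $\mu$ and converges to

$$V(K,\mu)=\sum_{i,j}\Big(\frac{\sigma_i\sigma_j}{\sigma_i+\sigma_j}\Big)^2\|\chi_{ij}\|_\mu^2,\qquad \chi_{ij}=\psi_i\psi_j-\phi_i\phi_j. \tag{1.1}$$

No estimator has a smaller constant in the local minimax sense. For rougher kernels the problem can suffer from the curse of dimensionality. We find its exact order for a class of dot product kernels that includes the fractional power polynomials of [11], one of the motivating examples in [19]. The flip is rate optimal there too.

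The closest earlier results concern related spectral objects. Koltchinskii and Giné [6] approximate the eigenvalues of symmetric, possibly indefinite, integral operators. Lei [9] estimates the distribution of the spectral embedding of an indefinite graphon from a random graph. Kroshnin, Stepanov and Trevisan [8] and Lim and Mémoli [10] prove stability and convergence of multidimensional scaling, which uses the positive part of an indefinite operator. We know of no earlier sharp rate or lower bound for estimating $K_0$.

Section 2 develops the structure of the flip. The upper bounds are proved in Section 3 and the lower bounds in Section 4. In Section 5 we compare learning with $G$ to learning with the unknown $K_0$. Section 6 contains further discussion.

## 2. Structure of the flipped kernel

All kernels denoted by $K$ or $K'$ are continuous. For operators and matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. We use the classical factorization norm

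$$\gamma(K)=\inf\ \sup_x\|u(x)\|\,\sup_t\|v(t)\|,$$

where the infimum is over Borel maps $u,v:X\to\ell^2$ with $K(x,t)=\langle u(x),v(t)\rangle$ for all $x,t$. It does not involve $\mu$. It is finite for kernels of finite rank and for differences of Mercer kernels. By [19, Theorem 2.3], $\gamma(K)\le\kappa^2$ under the standing assumption of that paper, which we need only in Section 5.

**Assumption 1.** The measure $\mu$ has full support, and $\sum_\ell\sigma_\ell\phi_\ell^2(x)\le\kappa^2$ and $\sum_\ell\sigma_\ell\psi_\ell^2(x)\le\kappa^2$ for all $x\in X$.

Let $H$ be a separable Hilbert space. Call $a,b\in L^4(\mu;H)$ a *balanced pair* for $\mu$ if

- $K(x,t)=\langle a(x),b(t)\rangle$ and $K_0^\mu(x,t)=\langle a(x),a(t)\rangle$ for almost every $(x,t)$;
- $K(x,x)=\langle a(x),b(x)\rangle$ for almost every $x$;
- $\int a\otimes a\,d\mu=\int b\otimes b\,d\mu$.

We denote this common second moment by $\Sigma$.

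**Lemma 2.1.** *If $\gamma(K)<\infty$, then $a=(\sqrt{\sigma_\ell}\phi_\ell)_\ell$ and $b=(\sqrt{\sigma_\ell}\psi_\ell)_\ell$ form a balanced pair with $\Sigma=\operatorname{diag}(\sigma_\ell)$, and*

$$\int\|a\|^4d\mu\le\gamma(K)^2,\qquad\int\|b\|^4d\mu\le\gamma(K)^2.$$

**Proof.** Let $K=\langle u,v\rangle$ be a bounded factorization and put $g=\sum_{\ell\le n}\sigma_\ell\phi_\ell^2$. The Cauchy–Schwarz and Bessel inequalities give

$$\|g\|_\mu^2=\sum_{\ell\le n}\langle g\phi_\ell,L_K\psi_\ell\rangle_\mu=\sum_{\ell\le n}\Big\langle\int g\phi_\ell u\,d\mu,\int\psi_\ell v\,d\mu\Big\rangle\le\|g\|_\mu\sup\|u\|\sup\|v\|.$$

Letting $n\to\infty$ proves the bound for $a$, and the same argument applies to $b$.

Of the required identities, only the one on the diagonal is not immediate. The expansion $L_K=\sum_ku_k\otimes v_k$ converges in trace norm. Hence $\operatorname{tr}(hL_K)=\int h(x)\langle u(x),v(x)\rangle d\mu$ for every bounded multiplier $h$. The same formula holds with $a,b$ in place of $u,v$, so $\langle a(x),b(x)\rangle=K(x,x)$ almost everywhere. $\square$

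Given a balanced pair, define $\Phi,\Psi,R:\mathbb R^m\to H$ by

$$\Phi c=\frac1{\sqrt m}\sum_ic_i\,a(x_i),\qquad\Psi c=\frac1{\sqrt m}\sum_i(Uc)_i\,b(x_i),\qquad R=\Psi-\Phi. \tag{2.1}$$

Almost surely $\hat k_j-K_0(\cdot,x_j)=\sqrt m\langle a(\cdot),Re_j\rangle$ in $L^2_\mu$. With $(K_0)_{\mathbf x}=[\langle a(x_i),a(x_j)\rangle]_{i,j}$, we obtain

$$\Phi^*\Psi=\frac Gm\succeq0,\qquad\Phi^*R=\frac{G-(K_0)_{\mathbf x}}m,\qquad\mathcal D_m=\|\Sigma^{1/2}R\|_2^2. \tag{2.2}$$

The matrix $U$ depends on the sample in a complicated way, but it cancels from

$$A=\Phi\Phi^*=\frac1m\sum_ia(x_i)\otimes a(x_i),\qquad B=\Psi\Psi^*=\frac1m\sum_ib(x_i)\otimes b(x_i).$$

Both are averages of independent terms with mean $\Sigma$. The next lemma controls $R$ through them. For $\varepsilon=0$, its first two bounds are versions of the Procrustes inequalities used in low rank matrix recovery [3,17].

**Lemma 2.2.** *Let $\Phi,\Psi:\mathbb R^m\to H$ be any linear maps, and put $A=\Phi\Phi^*$, $B=\Psi\Psi^*$, $R=\Psi-\Phi$. Suppose $\|\Phi^*\Psi-Z_0\|_2\le\varepsilon$ for a symmetric matrix $Z_0\succeq0$. With $\Delta=\|B-A\|_2+4\varepsilon$, we have*

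$$\|\Phi^*R\|_2^2+\|\Psi^*R\|_2^2\le\Delta^2,\qquad\|R^*R\|_2\le\sqrt2\Delta.$$

*For every positive Hilbert–Schmidt operator $\Sigma$, with $F=\frac12(A+B)-\Sigma$,*

$$\|\Sigma^{1/2}R\|_2^2\le\tfrac12\Delta^2+\sqrt2\Delta\|F\|_2\le\Delta^2+\|F\|_2^2.$$

**Proof.** Put $P=\Phi^*\Phi$, $Q=\Psi^*\Psi$, $Z=\Phi^*\Psi$ and $e^2=\|\Phi^*R\|_2^2+\|\Psi^*R\|_2^2$. Then $\Phi^*R=Z-P$ and $\Psi^*R=Q-Z^\top$. Also $R^*R=\Psi^*R-\Phi^*R$, so $\|R^*R\|_2\le\sqrt2e$. We have the identity

$$e^2+2\operatorname{tr}(ZR^*R)=\|B-A\|_2^2+\|Z-Z^\top\|_2^2,$$

because both sides expand to $\|P\|_2^2+\|Q\|_2^2-2\operatorname{tr}Z^2$. Since $\operatorname{tr}(Z_0R^*R)\ge0$, it follows that

$$e^2\le\|B-A\|_2^2+4\varepsilon^2+2\sqrt2\,\varepsilon e.$$

Thus $e\le\|B-A\|_2+(\sqrt2+\sqrt6)\varepsilon\le\Delta$. The last assertion follows from $\operatorname{tr}(\Sigma RR^*)=\frac12e^2-\operatorname{tr}(FRR^*)$. $\square$

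We also need to know how $K_0$ varies with the measure. For $0<\epsilon\le\frac12$, let

$$\mathcal P_\epsilon(\mu)=\Big\{(1+h)\mu:\ \int h\,d\mu=0,\ \|h\|_\infty\le\epsilon\Big\}.$$

For $\nu\in\mathcal P_\epsilon(\mu)$, put $\tau_{ij}(\nu)=\langle K_0^\nu,\phi_i\otimes\phi_j\rangle_\mu$, where the singular system is that of $\mu$.

**Lemma 2.3.** *Let $\nu=(1+h)\mu\in\mathcal P_\epsilon(\mu)$.*

(i) *We have*

$$\tau_{ij}(\nu)=\sigma_i\delta_{ij}+\frac{\sigma_i\sigma_j}{\sigma_i+\sigma_j}\int h\chi_{ij}\,d\mu+\Xi_{ij},$$

*where $\|[\Xi_{ij}]_{i,j\in J}\|\le10\epsilon^2\max_{i\in J}\sigma_i$ for every finite index set $J$.*

(ii) *Suppose $\gamma(K)<\infty$ and let $a,b$ be as in Lemma 2.1. There is an operator $M$ with $(1-\epsilon)I\preceq M\preceq(1-\epsilon)^{-1}I$ such that $M^{1/2}a,\,M^{-1/2}b$ is a balanced pair for $\nu$.*

**Proof.** Write $w=1+h$ and $L=L_K$. Let $\Gamma_w$ be the integral operator on $L^2_\mu$ with kernel $K_0^\nu$. Multiplication by $w^{1/2}$ is unitary from $L^2_\nu$ to $L^2_\mu$, so $w^{1/2}\Gamma_ww^{1/2}=(YY^*)^{1/2}$ with $Y=w^{1/2}Lw^{1/2}$. Squaring gives the first identity below. The formula $\sigma=\frac2\pi\int_0^\infty\sigma^2(\sigma^2+s^2)^{-1}ds$ gives the second:

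$$\Gamma_ww\Gamma_w=LwL^*,\qquad\Gamma_w=\frac2\pi\int_0^\infty L(L^*wL+s^2w^{-1})^{-1}L^*\,ds. \tag{2.3}$$

Put $T_s=L^*L+s^2$ and write $L^*wL+s^2w^{-1}=T_s^{1/2}(I+E_s)T_s^{1/2}$. Both $w$ and $w^{-1}$ lie between $1-\epsilon$ and $(1-\epsilon)^{-1}$, and hence so does $I+E_s$.

(i) Let $E_s'=T_s^{-1/2}(L^*hL-s^2h)T_s^{-1/2}$. Since $w^{-1}=1-h+h^2/w$, we have $\|E_s-E_s'\|\le2\epsilon^2$. Also $\|E_s^2(I+E_s)^{-1}\|\le8\epsilon^2$. Therefore $\|(I+E_s)^{-1}-I+E_s'\|\le10\epsilon^2$. Inserting this in (2.3) yields

$$\Gamma_w=\Gamma_1+\frac2\pi\int_0^\infty LT_s^{-1}(s^2h-L^*hL)T_s^{-1}L^*\,ds+\Xi,\qquad\pm\Xi\preceq10\epsilon^2\Gamma_1.$$

The $(i,j)$ entry of the middle term is

$$\frac2\pi\int_0^\infty\frac{\sigma_i\sigma_j\big(s^2\int h\psi_i\psi_j\,d\mu-\sigma_i\sigma_j\int h\phi_i\phi_j\,d\mu\big)}{(\sigma_i^2+s^2)(\sigma_j^2+s^2)}\,ds=\frac{\sigma_i\sigma_j}{\sigma_i+\sigma_j}\int h\chi_{ij}\,d\mu.$$

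(ii) The map $\iota u=\langle a(\cdot),u\rangle$ from $H$ to $L^2_\mu$ is injective, and $\iota\iota^*=\Gamma_1$. By (2.3), $(1-\epsilon)\Gamma_1\preceq\Gamma_w\preceq(1-\epsilon)^{-1}\Gamma_1$. Hence $\Gamma_w=\iota M\iota^*$ with $M$ bounded as stated, that is, $K_0^\nu(x,t)=\langle a(x),Ma(t)\rangle$. Canceling $\iota$ and $\iota^*$ in the first identity of (2.3) gives

$$M\Big(\int a\otimes a\,d\nu\Big)M=\int b\otimes b\,d\nu.$$

This is the required equality of second moments. The inner products $\langle a(x),b(t)\rangle$ are unchanged. $\square$

## 3. Approximation of the positive kernel

Throughout this section $D=B-A$ and $F=\frac12(A+B)-\Sigma$.

**Theorem 3.1.** *If $\gamma(K)<\infty$, then for every $\mu$ and every $m$,*

$$\mathbb E\mathcal D_m\le\frac{3\gamma(K)^2}m,\qquad\frac1{m^2}\mathbb E\|G-(K_0)_{\mathbf x}\|_2^2\le\frac{2\gamma(K)^2}m.$$

**Proof.** By independence and Lemma 2.1,

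$$m\,\mathbb E\|D\|_2^2=\int\big(\|a\|^4+\|b\|^4-2\langle a,b\rangle^2\big)d\mu\le2\gamma(K)^2,\qquad m\,\mathbb E\|F\|_2^2\le\gamma(K)^2. \tag{3.1}$$

Apply (2.2) and Lemma 2.2 with $\varepsilon=0$. $\square$

The same estimator adapts to kernels with $\gamma(K)=\infty$. As in [6], we compare $K$ with a simpler kernel.

**Theorem 3.2.** *For all $K$, $\mu$, $m$, and every $K'$ with $\gamma(K')<\infty$,*

$$(\mathbb E\mathcal D_m)^{1/2}\le7\|K-K'\|_\mu+\frac{6\gamma(K')+4\|K\|_\infty}{\sqrt m}.$$

*In particular, $\sup_\mu\mathbb E\mathcal D_m\to0$ for every continuous $K$.*

**Proof.** Put $E=K-K'$. In (2.1), use the pair that Lemma 2.1 gives for $K'$, but keep the matrix $U$ computed from $K$. Then $\Phi^*\Psi=(G-E_{\mathbf x}U)/m$. So Lemma 2.2 applies with $\varepsilon=\|E_{\mathbf x}\|_2/m$, and

$$(\mathbb E\varepsilon^2)^{1/2}\le\|E\|_\mu+\frac{\|K\|_\infty+\gamma(K')}{\sqrt m}.$$

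Decompose

$$\hat k_j-K_0(\cdot,x_j)=\sqrt m\langle a(\cdot),Re_j\rangle+\sum_iU_{ij}E(\cdot,x_i)+(K_0'-K_0)(\cdot,x_j).$$

We bound the three terms in the norm $(\mathbb E\frac1m\sum_j\|\cdot\|_\mu^2)^{1/2}$.

By Lemma 2.2 and (3.1), the first is at most $\gamma(K')\sqrt{3/m}+4(\mathbb E\varepsilon^2)^{1/2}$. The second equals $\|E\|_\mu$, because $U$ is orthogonal. The third equals $\|K_0'-K_0\|_\mu$. This is at most $\sqrt2\|E\|_\mu$ by the Araki–Yamagami inequality $\||Y|-|Y'|\|_2\le\sqrt2\|Y-Y'\|_2$ for Hilbert–Schmidt operators [1].

Adding the three bounds proves the inequality. The last assertion follows because kernels of finite rank are uniformly dense in $C(X\times X)$. $\square$

Next we identify the constant. Under $\mathbb E_\nu$, the sample is drawn from $\nu$, and $\mathcal D_m$ is defined with $K_0^\nu$ and $\|\cdot\|_\nu$. Let $V_n$ be the part of the sum (1.1) with $i,j\le n$.

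**Theorem 3.3.** *If $\gamma(K)<\infty$, then $V(K,\mu)\le\frac12\gamma(K)^2$ and*

$$\lim_{\epsilon\to0}\ \limsup_{m\to\infty}\ \sup_{\nu\in\mathcal P_\epsilon(\mu)}\big|m\,\mathbb E_\nu\mathcal D_m-V(K,\mu)\big|=0.$$

*In particular, $m\,\mathbb E_\mu\mathcal D_m\to V(K,\mu)$.*

**Proof.** Let $a,b,\Sigma$ be as in Lemma 2.1. By (3.1),

$$\sum_{i,j}\sigma_i\sigma_j\|\chi_{ij}\|_\mu^2=\int\|b\otimes b-a\otimes a\|_2^2\,d\mu\le2\gamma(K)^2.$$

Since $4\sigma_i\sigma_j\le(\sigma_i+\sigma_j)^2$, this gives the bound on $V$. Let $t_n^2$ be the part of this series with $\max(i,j)>n$, so that $t_n\to0$.

It suffices to prove $m\,\mathbb E_{\nu_m}\mathcal D_m\to V$ whenever $\nu_m\in\mathcal P_{\epsilon_m}(\mu)$ and $\epsilon_m\to0$. Form $\Phi,\Psi,R,A,B,D,F$ from the balanced pair of Lemma 2.3(ii) for $\nu_m$. Its second moment $\Sigma_m$, which replaces $\Sigma$ in $F$, converges to $\Sigma$ in Hilbert–Schmidt norm.

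The variables $m(\|D\|_2^2+\|F\|_2^2)$ are uniformly integrable. Indeed, $D$ and $F$ are centered averages of independent terms dominated by a multiple of $g=\|a\|^2+\|b\|^2\in L^2_\mu$. Split the terms according to whether $g\le t$ or $g>t$. After multiplication by $\sqrt m$, the first centered average has bounded fourth moments, and the second has second moment $O(\int_{g>t}g^2d\mu)$.

Fix $n$, and let $\Pi$ project onto the first $n$ coordinates. Define a symmetric operator $N$ by $N_{ij}=D_{ij}/(\sigma_i+\sigma_j)$ for $i,j\le n$ and $N_{ij}=0$ otherwise. Then $N\Sigma+\Sigma N=\Pi D\Pi$ and $\|N\|_2=O_P(m^{-1/2})$. Put

$$\xi=\|\Sigma^{1/2}N\Sigma^{1/2}\|_2,\qquad D^\perp=D-\Pi D\Pi,\qquad\zeta^2=\tfrac12\|D^\perp\|_2^2+\sqrt2\|D^\perp\|_2\|F\|_2.$$

The variance formula for averages and dominated convergence give

$$m\,\mathbb E\xi^2\to V_n,\qquad\limsup_m m\,\mathbb E\zeta^2\le\tfrac12t_n^2+\sqrt2\gamma(K)t_n. \tag{3.2}$$

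We now remove the leading part of $D$ without changing $\Phi^*\Psi$. Put

$$\Phi'=e^{N/2}\Phi,\qquad\Psi'=e^{-N/2}\Psi,\qquad R'=\Psi'-\Phi'.$$

Then $\Phi'^*\Psi'=G/m\succeq0$. Since $A,B\to\Sigma$ in probability, we have in Hilbert–Schmidt norm

$$\Phi'\Phi'^*=A+\tfrac12\Pi D\Pi+o_P(m^{-1/2}),\qquad\Psi'\Psi'^*=B-\tfrac12\Pi D\Pi+o_P(m^{-1/2}).$$

Lemma 2.2 therefore gives $\|\Sigma_m^{1/2}R'\|_2\le\zeta+o_P(m^{-1/2})$ and $\|R'\|=O_P(m^{-1/4})$. Consequently,

$$R=(e^N-I)\Phi+e^{N/2}R'=N\Phi+R'+o_P(m^{-1/2}),$$

again in Hilbert–Schmidt norm. Moreover, $\|\Sigma_m^{1/2}N\Phi\|_2^2=\operatorname{tr}(N\Sigma_mNA)=\xi^2+o_P(1/m)$. By (2.2), the variable

$$W_m=\sqrt m\,\big(|\sqrt{\mathcal D_m}-\xi|-\zeta\big)_+$$

tends to zero in probability.

Since $\mathcal D_m\le\|D\|_2^2+\|F\|_2^2$ and $\xi\le\frac12\|D\|_2$, uniform integrability gives $\mathbb EW_m^2\to0$. By (3.2) and Minkowski's inequality,

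$$\limsup_m\big|(m\,\mathbb E\mathcal D_m)^{1/2}-V_n^{1/2}\big|\le\big(\tfrac12t_n^2+\sqrt2\gamma(K)t_n\big)^{1/2}.$$

Let $n\to\infty$. $\square$

**Remark.** Take $X=\{0,1\}$, $K(x,t)=|x-t|$ and $\mu\{1\}=\alpha\in(0,1)$. Then $\gamma(K)=1$ and $V=\frac12$, so the bound on $V$ is sharp. Here $K_0(1,1)=\sqrt{(1-\alpha)/\alpha}$. Thus Theorem 3.1 remains uniform even when the constant $\kappa$ of Assumption 1 blows up.

## 4. Optimality of the construction

For a set $\mathcal P$ of distributions, define the minimax risk

$$\mathcal R_m(\mathcal P)=\inf_{\hat K}\sup_{\nu\in\mathcal P}\mathbb E_\nu\|\hat K-K_0^\nu\|_\nu^2,$$

where $\hat K$ may depend on $K$, $\mathcal P$ and the sample.

Estimators of sections are covered by this definition. Given functions $g_j(\cdot\,;\mathbf x)$, put

$$\hat K(x,t)=\frac1m\sum_jg_j(x;x_1,\dots,x_{j-1},t,x_{j+1},\dots,x_m).$$

By convexity and Fubini's theorem, its risk is at most $\mathbb E_\nu\frac1m\sum_j\|g_j-K_0^\nu(\cdot,x_j)\|_\nu^2$. In particular, the flip yields an estimator on all of $X\times X$, and

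$$\mathcal R_m(\mathcal P)\le\sup_{\nu\in\mathcal P}\mathbb E_\nu\mathcal D_m. \tag{4.1}$$

### 4.1. The sharp constant

**Theorem 4.1.** *For every $K$, $\mu$ and $0<\epsilon\le\frac12$,*

$$\liminf_{m\to\infty}m\,\mathcal R_m(\mathcal P_\epsilon(\mu))\ge V(K,\mu).$$

*Hence, if $\gamma(K)<\infty$, the flip is locally asymptotically minimax, with constant $V(K,\mu)$.*

**Proof.** Fix $n$ with $V_n>0$; if there is none, the bound is trivial. The functions $\chi_{ij}$, $i,j\le n$, are bounded and have mean zero. Let $h_1,\dots,h_k$ be an orthonormal basis of their span, and put $\nu_\theta=(1+\sum_l\theta_lh_l)\mu$ for small $\theta\in\mathbb R^k$.

This model is differentiable in quadratic mean at $0$, with identity Fisher information. By Lemma 2.3(i), $\tau(\theta)=[\tau_{ij}(\nu_\theta)]_{i,j\le n}$ is differentiable at $0$, and its derivative has squared Hilbert–Schmidt norm $V_n$. In this situation the local asymptotic minimax theorem [18, Theorem 8.11] states that all estimators $\hat\tau_m$ satisfy

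$$\sup_{S\subset\mathbb R^k\text{ finite}}\ \liminf_m\ \max_{\theta\in S}\ m\,\mathbb E_{\nu_{\theta/\sqrt m}}\|\hat\tau_m-\tau(\theta/\sqrt m)\|_2^2\ge V_n.$$

Given estimators $\hat K_m$, take $\hat\tau_m=[\langle\hat K_m,\phi_i\otimes\phi_j\rangle_\mu]_{i,j\le n}$. The densities of $\nu_{\theta/\sqrt m}$ tend to $1$ uniformly. Bessel's inequality therefore gives $\liminf_m m\,\mathcal R_m(\mathcal P_\epsilon(\mu))\ge V_n$. Let $n\to\infty$. The last assertion follows from Theorem 3.3 and (4.1). $\square$

### 4.2. Rough kernels

Let $\mu$ be the uniform distribution on $S^d\subset\mathbb R^{d+1}$, $d\ge2$. A continuous dot product kernel has an $L^2$ expansion

$$K(x,t)=\sum_k\beta_kd_kP_k(\langle x,t\rangle).$$

Here $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$, and $d_k\asymp(1+k)^{d-1}$ is the dimension of the spherical harmonics of degree $k$. The operator $L_K$ acts on them as multiplication by $\beta_k$.

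**Theorem 4.2.** *Let $d/2<q<d$ and $c_1,c_2>0$. Suppose that $|\beta_k|\le c_1(1+k)^{-q}$ for all $k$, and that for all large $n$ each of the sets*

$$I_\pm=\{k\in[n,2n]:\ \pm\beta_k\ge c_2n^{-q}\}$$

*has at least $c_2n$ elements. Then for each $0<\epsilon\le\frac12$, as $m\to\infty$,*

$$\mathcal R_m(\mathcal P_\epsilon(\mu))\asymp\sup_{\nu\in\mathcal P_\epsilon(\mu)}\mathbb E_\nu\mathcal D_m\asymp m^{1-2q/d}.$$

**Proof.** Put $n=\lceil m^{1/d}\rceil$, and let $K'$ be the part of the expansion with $k\le n$. The addition theorem gives $\gamma(K')\le\sum_{k\le n}|\beta_k|d_k=O(n^{d-q})$. Also $\|K-K'\|_\nu^2=O(n^{d-2q})$ uniformly on $\mathcal P_\epsilon(\mu)$. Theorem 3.2 gives the upper bound. By (4.1), it remains to bound $\mathcal R_m$ from below. We use a hypercube of alternatives, as in Assouad's method.

Take the $\phi_i$ to be spherical harmonics, and let $J_\pm$ index those with degree in $I_\pm$. Then $|J_\pm|\asymp m$, and $\chi_{ij}=-2\phi_i\phi_j$ on $J_+\times J_-$. Put $\Theta h=[\int h\phi_i\phi_j\,d\mu]_{J_+\times J_-}$ and $\Pi_\pm(x,t)=\sum_{k\in I_\pm}d_kP_k(\langle x,t\rangle)$. The addition theorem and Bessel's inequality give

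$$\|\Theta h\|_2^2=\iint h(x)h(t)\Pi_+(x,t)\Pi_-(x,t)\,d\mu\,d\mu\le|J_-|\,\|h\|_\infty^2. \tag{4.2}$$

Choose $2N\asymp m$ disjoint caps of geodesic radius $1/(4n)$. Each has measure $v\asymp1/m$. Bernstein's inequality for trigonometric polynomials gives $P_k(\cos\vartheta)\ge1-k^2\vartheta^2/2$. Hence $\Pi_\pm(x,t)\ge|J_\pm|/2$ when $x,t$ lie in the same cap. The images $\xi_1,\dots,\xi_{2N}$ under $\Theta$ of the indicators of the caps thus satisfy

$$\|\xi_k\|_2^2\ge\tfrac14|J_+||J_-|v^2\ge c_3>0.$$

By (4.2),

$$\sum_{k,l}\|\xi_k-\xi_l\|_2^2=4N\sum_k\|\xi_k\|_2^2-2\Big\|\sum_k\xi_k\Big\|_2^2\ge8c_3N^2-2|J_-|.$$

For large $m$, the mean of $\|\xi_k-\xi_l\|_2^2$ over $k\ne l$ is therefore at least $c_3$. By averaging over pairings, we can pair the caps so that the differences $h_1,\dots,h_N$ of paired indicators satisfy $\sum_k\|\Theta h_k\|_2^2\ge c_3N$.

Fix $0<\eta\le\epsilon$. Draw independent uniform signs $\theta_k$, put $h_\theta=\eta\sum_k\theta_kh_k$, and sample from $\nu_\theta=(1+h_\theta)\mu$. The likelihood factors over $k$, so the signs remain independent given the sample. With probability $(1-2v)^m\ge c_4>0$, the sample misses the support of $h_k$, and then $\theta_k$ remains uniform.

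Let $\Lambda h$ be the $J_+\times J_-$ block of the linear term in Lemma 2.3(i). Then $\|\Lambda h\|_2\ge c_2n^{-q}\|\Theta h\|_2$. The mean square error of any estimator $\hat\tau$ is at least the expected posterior variance, so

$$\mathbb E\|\hat\tau-\Lambda h_\theta\|_2^2\ge c_4\eta^2\sum_k\|\Lambda h_k\|_2^2\ge c_5^2\eta^2mn^{-2q}.$$

By Lemma 2.3(i), the block $[\tau_{ij}(\nu_\theta)]_{J_+\times J_-}$ differs from $\Lambda h_\theta$ by at most $10\eta^2c_1n^{-q}|J_+|^{1/2}$ in Hilbert–Schmidt norm. For kernels, $\|\cdot\|_{\nu_\theta}\ge\frac12\|\cdot\|_\mu$. Bessel's and Minkowski's inequalities now give

$$2\,\mathcal R_m(\mathcal P_\epsilon(\mu))^{1/2}\ge(c_5\eta-c_6\eta^2)\sqrt m\,n^{-q},$$

where $c_5,c_6>0$ do not depend on $m$ or $\eta$. Fixing $\eta$ small completes the proof. $\square$

**Corollary 4.3.** *Let $K(x,t)=\operatorname{sgn}\langle x,t\rangle\,|\langle x,t\rangle|^p$ on $S^d$, where $0<p<1$ and $d>2p+1$. The minimax risk over $\mathcal P_\epsilon(\mu)$ has order $m^{-(2p+1)/d}$, and the flip attains this order.*

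**Proof.** By the Funk–Hecke formula, $\beta_k=0$ for even $k$. For odd $k$, $\beta_k$ is a fixed positive multiple of

$$\int_0^1u^pP_k(u)(1-u^2)^{\frac{d-2}2}du=\frac{\sqrt\pi\,\Gamma(d/2)\,\Gamma(p+1)}{2^{p+1}\,\Gamma(1+\frac{p-k}2)\,\Gamma(\frac{p+k+d+1}2)}.$$

This classical identity follows from Rodrigues' formula for $p>k$ and extends by analytic continuation. The reflection formula gives $\beta_k\sim c\,(-1)^{(k-1)/2}k^{-q}$ along odd $k$, with $c>0$ and $q=p+\frac{d+1}2$. Apply Theorem 4.2. $\square$

## 5. Convergence analysis for learning

In this section Assumption 1 holds, and $a,b$ are as in Lemma 2.1. Let $(\mathcal H_0,\|\cdot\|_0)$ be the reproducing kernel Hilbert space of $K_0$. We identify $H$ with $\mathcal H_0$ through $u\mapsto\langle u,a(\cdot)\rangle$. Then $a(x)=K_0(\cdot,x)$, $b(t)=K(\cdot,t)$ and $\|f\|_\mu=\|\Sigma^{1/2}f\|_0$. In this notation, the operator $TST_*S$ studied in [19] is $BA$.

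### 5.1. Preliminaries

A learning algorithm combines the errors $\hat k_j-K_0(\cdot,x_j)$ with coefficients that depend on the data. We therefore need to bound $R$ in operator norm.

**Lemma 5.1.** *Let $\Phi,\Psi:\mathbb R^m\to H$ have norm at most $\kappa$, and let $\Phi^*\Psi$ be symmetric and positive semi-definite. Suppose $\big|\|\Phi^*u\|-\|\Psi^*u\|\big|\le\eta$ for all unit vectors $u$. Then for every integer $n\ge1$,*

$$\|\Psi-\Phi\|^2\le16n\eta^2+4^{1-n}\kappa^2.$$

**Proof.** We may replace $H$ by the finite dimensional space $\operatorname{ran}\Phi+\operatorname{ran}\Psi$. Put $W=(\Phi+\Psi)/2$ and $R=\Psi-\Phi$. Then $W^*R$ is symmetric, and $\|Wc\|^2-\|Rc/2\|^2=\langle\Phi c,\Psi c\rangle\ge0$. Thus $Wc\mapsto Rc/2$ is a symmetric contraction defined on $\operatorname{ran}W$. By Kreĭn's theorem [7], such a map extends to a self-adjoint contraction $Y$ on $H$. We have $R=2YW$, $\Psi=(I+Y)W$ and $\Phi=(I-Y)W$.

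For a unit vector $u$, the hypothesis and the parallelogram law give

$$4|\langle W^*u,W^*Yu\rangle|=\big|\|\Psi^*u\|^2-\|\Phi^*u\|^2\big|\le2\eta\big(\|W^*u\|^2+\|W^*Yu\|^2\big)^{1/2}.$$

Let $\Pi\ne0$ be the spectral projection of $Y$ for $(t,2t]$ or $[-2t,-t)$, and put $\alpha=\|\Pi W\|$. Take a unit eigenvector $u\in\operatorname{ran}\Pi$ of $\Pi WW^*\Pi$ with eigenvalue $\alpha^2$. Since $Yu\in\operatorname{ran}\Pi$, the left side above is at least $4t\alpha^2$ and the right side is at most $2\sqrt2\eta\alpha$. Hence $\|\Pi YW\|\le2t\alpha\le\sqrt2\eta$.

Sum the squares of these bounds over both signs and $t=2^{-1},\dots,2^{-n}$. On the remaining spectral subspace, $Y$ has norm at most $2^{-n}$. This gives $\|YW\|^2\le4n\eta^2+4^{-n}\kappa^2$. $\square$

**Theorem 5.2.** *There is an absolute constant $C_0$ with the following property. For $m\ge2$ and $0<\delta<1$, put*

$$\omega=\frac{C_0\kappa^2\log m\,\log(4m/\delta)}m.$$

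*Then the event $\Omega=\{\|R\|^2\le\omega\text{ and }\Sigma\preceq2A+\omega I\}$ has probability at least $1-\delta$.*

**Proof.** We use Bernstein's inequality with intrinsic dimension ([16, Theorem 7.7.1]; see [14] for operators). Let $\xi_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|\xi_i\|\le l$. Suppose $\sum_i\mathbb E\xi_i^2$ has norm at most $v$ and trace at most $kv$. Then for $z\ge\sqrt v+l/3$,

$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|>z\Big)\le8(k+1)\exp\Big(-\frac{z^2/2}{v+lz/3}\Big).$$

Put $t=\log(4m/\delta)$ and $\eta^2=\kappa^2t/m$. For $s\ge\eta^2$, take

$$\xi_i=(\Sigma+s)^{-1/2}\big(a(x_i)\otimes a(x_i)-\Sigma\big)(\Sigma+s)^{-1/2}.$$

Since $\mathbb E\xi_i^2\preceq(\kappa^2/s)\Sigma(\Sigma+s)^{-1}$, we may use $l=k=\kappa^2/s\le m/t$ and $v=ml$. The choice $z=6\sqrt{vt}$ shows that

$$\pm(A-\Sigma)\preceq6\eta s^{-1/2}(\Sigma+s) \tag{5.1}$$

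outside an event of probability $16me^{-6t}$. The same holds for $B$. With probability at least $1-\delta$, both bounds hold for all $s=2^j\eta^2$ with $0\le j\le\lceil\log_2m\rceil$.

Let $u$ be a unit vector and put $\alpha=\|\Sigma^{1/2}u\|\le\kappa$. Choose $s$ from this grid between $\max(\alpha,\eta)^2$ and twice that number. Then (5.1) gives $\big|\|\Phi^*u\|^2-\alpha^2\big|\le17\eta\max(\alpha,\eta)$, and hence $\big|\|\Phi^*u\|-\alpha\big|\le17\eta$. The same holds for $\Psi$.

It follows that $\Sigma\preceq2A+578\eta^2I$. The bound on $R$ follows from Lemma 5.1, applied with $34\eta$ in place of $\eta$ and $n=\lceil\log_2m\rceil$. $\square$

### 5.2. Convergence in $\mathcal H_0$

Let $y_1,\dots,y_m$ be labels, $\varphi(y,\cdot)$ a real valued convex loss, and $\lambda>0$. A learner who knew $K_0$ would compute

$$f^0=\arg\min_{f\in\mathcal H_0}\mathcal F(f),\qquad\mathcal F(f)=\frac1m\sum_j\varphi(y_j,f(x_j))+\lambda\|f\|_0^2.$$

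The flipped machine solves the usual dual problem with Gram matrix $G$. That is, it finds $c\in\mathbb R^m$ with $-2\lambda mc_j\in\partial\varphi(y_j,(Gc)_j)$ for all $j$, and returns $\hat f=\sum_jc_j\hat k_j$.

**Theorem 5.3.** *On $\Omega$, simultaneously for all labels, all $\lambda>0$ and all convex $1$-Lipschitz losses,*

$$\lambda\|\hat f-f^0\|_0^2\le\mathcal F(\hat f)-\mathcal F(f^0)\le\frac\omega{4\lambda}.$$

**Proof.** Put $v=\sqrt m\,Rc$. Then $\hat f-v=\sum_jc_jK_0(\cdot,x_j)$ and $\hat f(x_j)=(Gc)_j$. The conditions on $c$ therefore say that $2\lambda v$ is a subgradient of $\mathcal F$ at $\hat f$. By strong convexity,

$$\lambda\|\hat f-f^0\|_0^2\le\mathcal F(\hat f)-\mathcal F(f^0)\le2\lambda\langle v,\hat f-f^0\rangle_0-\lambda\|\hat f-f^0\|_0^2\le\lambda\|v\|_0^2.$$

Since $|c_j|\le1/(2\lambda m)$, we have $\|v\|_0\le\|R\|/(2\lambda)$. $\square$

### 5.3. Convergence in $L^2_\mu$

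Now let $\varphi$ be the square loss, so that $c=(G+\lambda mI)^{-1}\mathbf y$. The pairs $(x_j,y_j)$ are drawn independently from a distribution $\rho$ with marginal $\mu$ and regression function $f_\rho$. Put $\mathcal N(\lambda)=\sum_\ell\sigma_\ell/(\sigma_\ell+\lambda)$.

**Assumption 2.** We have $\operatorname{Var}(y\mid x)\le\varsigma^2$, and $f_\rho=L_{K_0}^rg$ for some $0<r\le1$ and $g\in L^2_\mu$.

**Theorem 5.4.** *Under Assumptions 1 and 2, suppose $\mathcal N(\lambda)=O(\lambda^{-s})$, where $0<s\le1$ and $2r+s>1$. With $\lambda=m^{-1/(2r+s)}$,*

$$\|\hat f-f_\rho\|_\mu=O_P\big(m^{-\frac r{2r+s}}\big),\qquad\|\hat f-f^0\|_\mu=o_P\big(m^{-\frac r{2r+s}}\big).$$

The value $s=1$ is always admissible. So for all $0<r\le1$, the rate $m^{-r/(1+2r)}$ quoted in [19, Section 6] for learning with $K_0$ is attained in probability without knowing $K_0$. Theorem 5.4 follows from the next bound with $\delta=1/m$, because then $\omega/\lambda\to0$.

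**Theorem 5.5.** *Under Assumptions 1 and 2, let $\lambda\ge\omega$ and $\mathcal B=\lambda^{2r}\|g\|_\mu^2+\varsigma^2\mathcal N(\lambda)/m$. With an absolute constant $C$,*

$$\mathbb E\big[1_\Omega\|f^0-f_\rho\|_\mu^2\big]\le C\mathcal B,\qquad\mathbb E\big[1_\Omega\|\hat f-f^0\|_\mu^2\big]\le C\frac\omega\lambda\mathcal B.$$

**Proof.** The event $\Omega$ depends only on $\mathbf x$, and on it $\Sigma+\lambda\preceq2(A+\lambda)$. Put $P=\Phi^*\Phi$, $Z=\Phi^*\Psi$, $\bar y=\mathbf y/\sqrt m$ and $\bar f=\mathbb E[\bar y\mid\mathbf x]$. Then

$$f^0=\Phi(P+\lambda)^{-1}\bar y,\qquad\hat f=\Psi(Z+\lambda)^{-1}\bar y.$$

The first bound is the standard estimate for ridge regression. We include its proof because we also need the empirical bias. Let $\tilde f=\Phi(P+\lambda)^{-1}\bar f$ and $\beta=\|\bar f-\Phi^*\tilde f\|=\lambda\|(P+\lambda)^{-1}\bar f\|$. We claim that

$$\mathbb E\big[1_\Omega\big(\beta^2+\|\tilde f-f_\rho\|_\mu^2\big)\big]\le C\lambda^{2r}\|g\|_\mu^2. \tag{5.2}$$

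If $r\ge\frac12$, then $f_\rho\in\mathcal H_0$ and $f_\rho-\tilde f=\lambda(A+\lambda)^{-1}f_\rho$. On $\Omega$, both $\beta^2$ and $\frac12\|\tilde f-f_\rho\|_\mu^2$ are at most

$$\lambda^2\langle f_\rho,(A+\lambda)^{-1}f_\rho\rangle_0\le2\lambda^2\langle f_\rho,(\Sigma+\lambda)^{-1}f_\rho\rangle_0\le2\lambda^{2r}\|g\|_\mu^2.$$

If $r<\frac12$, put $f_\lambda=(L_{K_0}+\lambda)^{-1}L_{K_0}f_\rho$. The function $\tilde f$ minimizes $Q(f)=\|\bar f-\Phi^*f\|^2+\lambda\|f\|_0^2$, so on $\Omega$,

$$Q(f_\lambda)=Q(\tilde f)+\|(A+\lambda)^{1/2}(f_\lambda-\tilde f)\|_0^2\ge\beta^2+\tfrac12\|f_\lambda-\tilde f\|_\mu^2.$$

Since $\mathbb EQ(f_\lambda)=\|f_\lambda-f_\rho\|_\mu^2+\lambda\|f_\lambda\|_0^2\le\lambda^{2r}\|g\|_\mu^2$, we again obtain (5.2).

On $\Omega$, the conditional variance of $f^0$ is at most $\frac{\varsigma^2}m\operatorname{tr}(\Sigma(A+\lambda)^{-1})\le2\varsigma^2\mathcal N(\lambda)/m$. This proves the first bound.

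For the second, $Z-P=\Phi^*R$ and the resolvent identity give

$$\hat f-f^0=\lambda(A+\lambda)^{-1}R(Z+\lambda)^{-1}\bar y.$$

On $\Omega$, the operator $Y=\lambda\Sigma^{1/2}(A+\lambda)^{-1}$ satisfies $YY^*\preceq2\lambda\Sigma(\Sigma+\lambda)^{-1}$. Thus $\|Y\|^2\le2\lambda$ and $\|Y\|_2^2\le2\lambda\mathcal N(\lambda)$. Moreover,

$$Z+\lambda=(P+\lambda)\big(I+(P+\lambda)^{-1}\Phi^*R\big),\qquad\|(P+\lambda)^{-1}\Phi^*R\|\le\tfrac12\sqrt{\omega/\lambda}\le\tfrac12.$$

Hence $\|(Z+\lambda)^{-1}\bar f\|\le2\beta/\lambda$. Also $\|(Z+\lambda)^{-1}\|\le1/\lambda$, because $Z\succeq0$. Separating the conditional mean and variance, we find on $\Omega$ that

$$\mathbb E\big[\|\hat f-f^0\|_\mu^2\,\big|\,\mathbf x\big]\le\frac\omega\lambda\Big(8\beta^2+\frac{2\varsigma^2\mathcal N(\lambda)}m\Big).$$

Now apply (5.2). $\square$

## 6. Discussions

For every kernel admitted in [19], the positive kernel $K_0$ is constructible. One polar decomposition of the kernel matrix recovers it at the parametric rate and with the best asymptotic constant. In the range of Theorem 5.4, using this construction in ridge regression adds an error of smaller order than the learning rate.

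Wu's caution is justified for the fractional power polynomials. By Corollary 4.3, mean square accuracy $\varepsilon$ requires on the order of $\varepsilon^{-d/(2p+1)}$ points, even when the density is known to be nearly uniform. This is a statement about constructing $K_0$. It does not say that networks with these kernels learn poorly.

For symmetric $K$, the results of Sections 3 and 4 also cover clipping the negative eigenvalues. The clipped matrix $(K_{\mathbf x}+G)/2$ estimates the positive part $(K+K_0)/2$, and all squared errors are divided by four.

Two questions are left open. At the critical value $q=d$ in Theorem 4.2, our argument gives the upper bound $O(m^{-1}\log^2m)$, and we have not determined the exact order. We also do not know whether both logarithmic factors in Theorem 5.2 are needed.
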